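\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mL}{\mathscr{L}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\BG}{\bar{G}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Convergence Proof for\\ Mirror Natural Evolution Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zeroth-order method can estimate a gradient and a Hessian from the same batch of function values.
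The mirror natural evolution strategy (\texttt{MiNES}) does so, and the main theorem of \citet{Ye23} gives it a two-stage linear rate, whose second stage improves as the inverse covariance matrix approaches the Hessian.
We give a short proof of this theorem.
One pathwise descent inequality covers both stages, and one moment recursion controls the covariance matrix, without truncating the samples.
We keep the assumptions, the step size rules, the contraction factors and the success probability $1-\delta$.
Three constants have to change: an example shows that the printed values of the two additive errors and of the constant in the covariance bound are incorrect.
Our explicit replacements are at most a numerical factor larger than the printed ones with their slips corrected.
\end{abstract}

\section{Introduction}

Many problems in machine learning, such as policy search \citep{Sal17}, give access to an objective only through its values.
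Methods that estimate the gradient by differences along random directions have explicit convergence rates, which depend on the condition number \citep{NS17}.
Evolution strategies try to remove this dependence by adapting the covariance matrix of the directions \citep{HO01,Wie14}.

Can the benefit of this adaptation be quantified?
\citet{Ye23} answers this question for \texttt{MiNES}.
His main theorem states that the function value contracts at a slow linear rate outside a local region.
Inside the region, the rate is governed by the quality of the covariance matrix as a preconditioner, and the squared error of the inverse covariance matrix after $k$ iterations is at most $C/k$.

The original proof, which is the only one we know, runs through more than twenty lemmas.
It analyzes the two stages separately.
For the covariance matrix, it compares the Hessian estimator with that of a quadratic model, diagonalizes the model, and splits the noise into a bounded part and a tail.
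It then solves a recursion in which each error depends on all earlier errors.
We show that none of these steps is needed. Our contributions are the following.
\begin{enumerate}
\item We prove one descent inequality for both stages, valid for every realization of the current batch (Lemma~\ref{lem:descent}).
Summing it bounds the accumulated optimality gap with no union bound over the iterations (Lemma~\ref{lem:sum}).
\item We treat the inverse covariance matrix as a projected running average.
The square of its rescaled noise, measured in $L^p$, grows by at most a constant per iteration.
This gives the $C/k$ bound (Lemma~\ref{lem:cov}).
\item We deduce the main theorem (Theorem~\ref{thm:main}).
The statement cannot be proved exactly as printed, because the constants $\Delta_{\alpha,1}$, $\Delta_{\alpha,2}$ and $C$ there are incorrect (Appendix~\ref{app:const}).
We give valid values for these three and leave the rest of the statement intact.
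\end{enumerate}
Beyond elementary calculus and probability, the proof uses only three standard facts about Gaussian vectors, stated in Appendix~\ref{app:useful}.

\paragraph{More Related Literature.}
\texttt{MiNES} was introduced by \citet{YZ19}, who obtained rates for quadratic objectives.
\citet{Aki12} analyzed covariance adaptation under the exact natural gradient, and \citet{GK22} proved that the Hessian estimation evolution strategy learns a multiple of the inverse Hessian of a convex quadratic.
Recently, \citet{Gis26} proved local linear convergence of evolution strategies with step size adaptation.
The preprint \citep{ES27} gives rates for projected stochastic gradient descent on an entropy-regularized objective like that of \texttt{MiNES}.
These last four works concern other algorithms.

The covariance analysis of \citet{Ye23} follows the high-probability analysis of stochastic gradient descent by \citet{RSS12}.
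\citet{HLPR19} treat the same recursion through moment generating functions.
Both assume light-tailed noise, while the Hessian estimator of \texttt{MiNES} grows like the fourth power of a Gaussian vector.
We use instead the moment inequality of \citet{Rio09}; see also \citet{RX16} and \citet{HNTW22}.
Inequalities of this type have been iterated along stochastic gradient descent before, for example by \citet{LLSW25} and \citet{CWWW26}.

Splitting an averaged Hessian into noise and the drift of the iterates is central to the work of \citet{NDM23}, where gradients are exact and there is no projection.
Auxiliary sequences that carry only the noise are a known device in stochastic approximation; see \citet{Cha26}.
The mean of a Gaussian Hessian estimator is given by the second-order Stein identity, as in \citet{BG22}.
Our contribution is the way these tools are combined for \texttt{MiNES}.

\medskip
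\noindent\textbf{Organization.}
Section~\ref{sec:background} recalls the algorithm and the assumptions.
Section~\ref{sec:conv} states three lemmas and the theorem, and compares the argument with the original one.
Section~\ref{sec:conclusion} concludes.
Appendices~\ref{app:useful}--\ref{app:main} contain the complete proof.
Appendix~\ref{app:const}, which the proof does not use, discusses the printed constants.

\section{Background and Preliminaries}
\label{sec:background}

We first describe the algorithm and then fix our notation.

\subsection{Mirror Natural Evolution Strategies}

Fix a batch size $b$, a smoothing parameter $\alpha>0$, a number of iterations $K$, and $0<\tau\le\zeta$.
Let $\Pi$ be the Frobenius projection onto the convex set $\cS'=\{P:\tau I\preceq P\preceq\zeta I\}$ of symmetric $d\times d$ matrices.
\texttt{MiNES} maintains a mean $\mu_k\in\RR^d$ and a covariance matrix $\Sigma_k$ with $P_k:=\Sigma_k^{-1}\in\cS'$, starting from given $\mu_1$ and $\Sigma_1$.

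At iteration $k=1,\dots,K$ it draws a fresh matrix $U_k=[u_{k,1},\dots,u_{k,b}]\in\RR^{d\times b}$ of independent standard normal entries.
With $v_{k,i}=\Sigma_k^{1/2}u_{k,i}$, it computes
\begin{align*}
\tg_k&=\frac1b\sum_{i=1}^b\frac{f(\mu_k+\alpha v_{k,i})-f(\mu_k-\alpha v_{k,i})}{2\alpha}\,v_{k,i},
\qquad \BG_k=\frac1b\sum_{i=1}^bG_{k,i},\\
G_{k,i}&=\frac{f(\mu_k+\alpha v_{k,i})+f(\mu_k-\alpha v_{k,i})-2f(\mu_k)}{2\alpha^2}\,
P_k^{1/2}\big(u_{k,i}u_{k,i}^\top-I\big)P_k^{1/2},
\end{align*}
and updates
\begin{equation}\label{eq:alg}
\mu_{k+1}=\mu_k-\eta_{1,k}\,\tg_k,\qquad
P_{k+1}=\Pi\big(P_k+\eta_{2,k}(\BG_k-P_k)\big).
\end{equation}

\subsection{Notions}

As in \citet{Ye23}, $\norm{\cdot}$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\norm{\cdot}_2$ is the spectral norm.
We write $\norm{x}_A^2=x^\top Ax$ and $\norm{X}_{L^p}=(\EE\norm{X}^p)^{1/p}$.
The \emph{past} at iteration $k$ is $(U_1,\dots,U_{k-1})$, and $\EE_k$ is the expectation given the past.

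\paragraph{Assumptions.}
Throughout, $f$ is $L$-smooth and $\sigma$-strongly convex, and its Hessian is $\gamma$-Lipschitz:
\[
\sigma I\preceq\nabla^2f(x)\preceq LI,\qquad \norm{\nabla^2f(x)-\nabla^2f(x')}\le\gamma\norm{x-x'}.
\]
Let $\mu^*$ be its minimizer, and put
\[
F_k=f(\mu_k)-f(\mu^*),\qquad H_k=\nabla^2f(\mu_k),\qquad H_*=\nabla^2f(\mu^*),\qquad P_*=\Pi(H_*).
\]
We use the familiar consequences
\begin{gather}
\Big|f(x+s)-f(x)-\dotprod{\nabla f(x),s}-\tfrac12s^\top\nabla^2f(x)s\Big|\le\tfrac\gamma6\norm{s}^3,\label{eq:taylor}\\
\norm{\mu_k-\mu^*}^2\le 2F_k/\sigma,\qquad 2\sigma F_k\le\norm{\nabla f(\mu_k)}^2\le2LF_k.\label{eq:convex}
\end{gather}

\section{Convergence Analysis}
\label{sec:conv}

We fix the parameters, and then treat the mean, the covariance matrix and their combination in turn.

\subsection{Parameters and Step Sizes}

Given $0<\delta<1$, let $\ell=\log(1/\delta)$ and
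\[
c_1=\Big(\sqrt d+\sqrt b+\sqrt{2\log(2/\delta)}\Big)^2,\qquad
c_2=b-2\sqrt{b\ell},\qquad
\rho=\frac{c_2\tau\sigma}{16c_1L\zeta}.
\]
These are the values in \citet{Ye23}.
We assume $c_2>0$, as the original definition of $C$ also requires. Then $0<\rho<1$.
Our additive errors are
\begin{equation}\label{eq:Delta}
\Delta_{\alpha,1}=\frac\tau L\Delta,\quad \Delta_{\alpha,2}=\frac\zeta\sigma\Delta,\quad\text{where}\quad
\Delta=\frac{b\gamma^2\bar c_3^{\,3}\alpha^4}{288c_1\tau^3},\quad
\bar c_3=\big(\sqrt{d+2}+\sqrt{6\ell+12}\big)^2.
\end{equation}
With $B=F_1+K\Delta_{\alpha,2}$ and $p=\lceil\log(100K/\delta)\rceil$, put
\[
C_1=\frac{eL\zeta}{\tau}(d+2p)^2\sqrt{\frac pb},\qquad
C_2=\gamma\sqrt{\frac{60B}{\rho\sigma}},\qquad
C_3=\gamma\alpha\sqrt{\frac{dK}{\tau}},
\]
and let $C$ be any number such that
\begin{equation}\label{eq:C}
C\ge\max\big\{2(C_1+C_2+C_3)^2,\ \norm{P_1-P_*}^2\big\}.
\end{equation}

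The local region and the step sizes are defined by the original formulas. Let
\begin{equation}\label{eq:lxi}
\begin{gathered}
\mL_k=\min\Big\{\frac L\tau,\,1+\varepsilon_k\Big\},\qquad
\xi_k=\max\Big\{\frac\sigma\zeta,\,1-\varepsilon_k\Big\},\\
\varepsilon_k=\tau^{-1}\Big(\sqrt{C/k}+\gamma\sqrt{2F_k/\sigma}+\norm{H_k-\Pi(H_k)}\Big).
\end{gathered}
\end{equation}
We call iteration $k$ \emph{local} if
\begin{equation}\label{eq:cond}
\gamma^2F_k\le\min\left\{\frac{72\mL_k^4\tau^4}{L},\ \frac{\xi_k^2\sigma^3}{8(L\tau^{-1}+2\xi_k)^2}\right\},
\end{equation}
and we run Eqn.~\eqref{eq:alg} with
\begin{equation}\label{eq:step}
\eta_{2,k}=\frac1k,\qquad \eta_{1,k}=\frac{b}{4M_kc_1},\qquad
M_k=\begin{cases}\mL_k&\text{if iteration $k$ is local,}\\ L/\tau&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Convergence Rates}

The local step is safe when $P_k$ is accurate, and $P_k$ is accurate when the earlier steps have made progress.
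We break this circle with the stopping time
\[
T=\min\big\{k\le K:\ \norm{P_k-P_*}^2>C/k\big\},
\]
where $T=K+1$ if there is no such $k$.
The event $\{k<T\}$ is determined by the past at iteration $k$, and $T\ge2$ by Eqn.~\eqref{eq:C}.

The batch $U_k$ enters the analysis of the mean through two numbers:
\[
\chi_k=\big\|U_k^\top z_k\big\|^2,\qquad
\psi_k=J_k^3-1,\quad\text{where}\quad
J_k=\max\left\{1,\ \frac{\norm{U_k}_2^2}{3c_1},\ \frac1{\bar c_3}\Big(\frac1b\sum_{i=1}^b\norm{u_{k,i}}^6\Big)^{1/3}\right\}.
\]
Here $z_k$ is the unit vector along $\Sigma_k^{1/2}\nabla f(\mu_k)$, or a fixed unit vector if the gradient vanishes.
Given the past, $\chi_k$ is chi-square with $b$ degrees of freedom.
The number $\psi_k\ge0$ vanishes unless the batch is unusually large.

\begin{lemma}\label{lem:descent}
Let $k\le K$, and if iteration $k$ is local, assume $k<T$.
Put $a_k=\norm{\nabla f(\mu_k)}_{\Sigma_k}^2/(8M_kc_1)$.
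Then $\Delta/M_k\le\Delta_{\alpha,2}$, and for every value of $U_k$,
\begin{equation}\label{eq:descent}
F_{k+1}\le F_k-(1-2\psi_k)\chi_ka_k+(1+\psi_k)(1+2\psi_k)\frac{\Delta}{M_k}.
\end{equation}
Moreover,
\begin{equation}\label{eq:a}
\tfrac35c_2a_k\ge\tfrac{12}5\rho F_k,\qquad\text{and in a local iteration}\qquad
\tfrac35c_2a_k\ge\frac{\xi_kc_2}{8\mL_kc_1}F_k.
\end{equation}
\end{lemma}

Since $c_1$ and $c_2$ do not depend on $K$, a long run will contain bad batches.
Eqn.~\eqref{eq:descent} also covers those batches, and summing it shows that their total cost is small.

\begin{lemma}\label{lem:sum}
With probability at least $1-\delta/30$, we have $\sum_{k<T}F_k\le30B/\rho$.
\end{lemma}

This sum controls the bias of the Hessian estimates averaged in $P_k$.
Together with a moment bound on their noise, it shows that the process is unlikely to stop.

\begin{lemma}\label{lem:cov}
With probability at least $1-\delta/30-\delta/100$, we have $T=K+1$.
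\end{lemma}

The main theorem follows at once from Lemmas~\ref{lem:descent} and~\ref{lem:cov}.

\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth and $\sigma$-strongly convex with $\gamma$-Lipschitz Hessian, and let $0<\delta<1$ be such that $c_2>0$.
Take $\Delta_{\alpha,1}$, $\Delta_{\alpha,2}$, $C$, $\mL_k$, $\xi_k$ from Eqn.~\eqref{eq:Delta}--\eqref{eq:lxi}, and run \texttt{MiNES} with the step sizes~\eqref{eq:step}.
For each $k\le K$, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item If Condition~\eqref{eq:cond} fails, so that $\eta_{1,k}=\frac{b\tau}{4Lc_1}$, then
\[
f(\mu_{k+1})-f(\mu^*)\le\Big(1-\frac{c_2\tau\sigma}{16c_1L\zeta}\Big)\big(f(\mu_k)-f(\mu^*)\big)+\Delta_{\alpha,1}.
\]
\item If Condition~\eqref{eq:cond} holds, so that $\eta_{1,k}=\frac{b}{4\mL_kc_1}$, then
\[
f(\mu_{k+1})-f(\mu^*)\le\Big(1-\frac{\xi_kc_2}{8\mL_kc_1}\Big)\big(f(\mu_k)-f(\mu^*)\big)+\Delta_{\alpha,2}.
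\]
\item For all $j\le K$, $\ \big\|\Sigma_j^{-1}-\Pi\big(\nabla^2f(\mu^*)\big)\big\|^2\le C/j$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts 1 and 2 are the theorem of \citet[Section~5]{Ye23}, and part 3 is the covariance lemma of that section.
The only change is in the values of $\Delta_{\alpha,1}$, $\Delta_{\alpha,2}$ and $C$; with the printed values all three parts are false.
We have not optimized the numerical factors, and we do not claim to match the printed ones.
The dependence on every parameter is at least as good as that of the corrected printed constants, and the term of order $\alpha^6$ in the printed $\Delta_{\alpha,2}$ disappears.
See Appendix~\ref{app:const}.
\end{remark}

\begin{remark}
Two features of the original statement carry over.
First, $C$ depends on $K$.
If $\gamma=0$ or $\alpha=\cO(K^{-1/2})$, with the other parameters fixed, one can take $C=\cO(\log^5K)$, and part 3 is an $\widetilde\cO(1/j)$ rate.
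Second, the step size rule involves $F_k$ and $H_k$, which the algorithm does not observe.
\end{remark}

\subsection{Relation to Existing Work}

Several ideas come from \citet{Ye23}: the splitting of $\tg_k$ into a linear part and a remainder, the estimates behind $c_1$ and $c_2$, the local lower bound on the gradient, and the passage from the covariance bound to $\mL_k$ and $\xi_k$.
We prove again what we need of them. The savings come from three places.

First, whenever $\mL_k<L/\tau$, the term $\sqrt{C/k}$ in $\mL_k$ makes the step so short that the cubic Taylor term is absorbed by the quadratic one.
Both stages then reduce to the same completion of a square, which is the usual one for gradient descent with errors \citep{FS12}.

Second, we center $\BG_k$ at its exact conditional mean, which is an average of Hessians.
No quadratic model or diagonalization is involved.

Third, we do not expand the squared error of $P_k$.
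That expansion creates a martingale whose size depends on all earlier errors.
Working with $L^p$ norms gives an additive recursion instead, and it needs only moments of the noise.

\section{Conclusion}
\label{sec:conclusion}

We proved the convergence theorem for \texttt{MiNES}, with three corrected constants, from a pathwise descent inequality and a moment recursion joined by a stopping time.
The covariance argument uses only the convexity of $\cS'$, the bias of the estimator and one moment of its noise.
It may therefore also be useful for other methods that keep a projected average of curvature estimates.

\appendix

\section{Some Useful Lemmas}
\label{app:useful}

Let $U\in\RR^{d\times b}$ have independent standard normal entries, and let $\chi$ be chi-square with $b$ degrees of freedom.
We quote three facts.
\begin{itemize}
\item[(G1)] If $\Phi$ is $1$-Lipschitz for the Frobenius norm and $t\ge0$, then $\PP(\Phi(U)>\EE\Phi(U)+t)\le e^{-t^2/2}$ \citep[Theorem~5.6]{BLM13}.
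\item[(G2)] $\EE\norm{U}_2\le\sqrt d+\sqrt b$ \citep[Theorem~5.32]{Ver10}.
\item[(G3)] $\PP(\chi\le b-2\sqrt{bt})\le e^{-t}$ for $t>0$ \citep[Lemma~1]{LM00}.
\end{itemize}
For $u\sim N(0,I_d)$ and an integer $n\ge1$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:mom}
\EE\norm{u}^{2n}=d(d+2)\cdots(d+2n-2)\le(d+n-1)^n.
\end{equation}

\begin{lemma}\label{lem:gauss}
Conditionally on the past,
\[
\PP(\psi_k>0)\le\delta/200,\qquad \EE\psi_k^2\le(\delta/11)^2,\qquad \PP\big(\chi_k<\tfrac35c_2\big)\le0.95\,\delta.
\]
\end{lemma}
\begin{proof}
The norms $\Phi_1=\norm{U_k}_2$ and $\Phi_2=(b^{-1}\sum_i\norm{u_{k,i}}^6)^{1/6}$ are at most $\norm{U_k}$, so they are $1$-Lipschitz.
Put $t=\sqrt{6\ell+12}$.
Eqn.~\eqref{eq:mom} gives $\sqrt{\bar c_3}-\EE\Phi_2\ge t$.
By (G2), $\sqrt d+\sqrt b\ge2$, $6\log2>4$ and the concavity of the square root,
\[
\sqrt{3c_1}-\EE\Phi_1\ge\sqrt{12}-\sqrt4+\sqrt{6\ell+4}\ge t.
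\]
Thus for $x\ge1$, the event $J_k>x$ forces $\Phi_1$ or $\Phi_2$ to exceed its mean by $t\sqrt x$.
By (G1), $\PP(J_k>x)\le2e^{-(3\ell+6)x}\le2\delta^2e^{-6x}$.
The case $x=1$ is the first claim, and the second follows from
\[
\EE\psi_k^2=\int_1^\infty6x^2(x^3-1)\,\PP(J_k>x)\,dx\le\tfrac{449}{162}e^{-6}\delta^2\le(\delta/11)^2.
\]
The density of $\chi_k$ is proportional to $x^{b/2-1}e^{-x/2}$.
Substituting $x=\frac35x'$, and using $c_2\le b$ and (G3), we get
$\PP(\chi_k<\frac35c_2)\le(\frac35e^{2/5})^{b/2}\,\PP(\chi_k<c_2)\le0.95\,\delta$.
\end{proof}

The next lemma is the Euclidean form of the inequality of \citet{Rio09}.
We include its short, standard proof.

\begin{lemma}\label{lem:rio}
Let $p\ge2$, and let $X,Y\in L^p$ take values in a Euclidean space, with $\EE[Y\mid X]=0$. Then
$\norm{X+Y}_{L^p}^2\le\norm{X}_{L^p}^2+(p-1)\norm{Y}_{L^p}^2$.
\end{lemma}
\begin{proof}
We may assume $\norm{X}_{L^p}>0$. Let $\varphi(t)=\EE\norm{X+tY}^p$.
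By Jensen's inequality $\varphi(t)\ge\varphi(0)>0$ for all real $t$, so $\varphi'(0)=0$.
The Hessian of $\norm{x}^p$ is at most $p(p-1)\norm{x}^{p-2}I$, so H\"older's inequality gives $\varphi''\le p(p-1)\varphi^{1-2/p}\norm{Y}_{L^p}^2$.
Hence $(\varphi^{2/p})''\le\frac2p\varphi^{2/p-1}\varphi''\le2(p-1)\norm{Y}_{L^p}^2$.
Integrate twice from $0$ to $1$.
\end{proof}

\section{Properties of $\tg_k$ and $\BG_k$}

\begin{lemma}\label{lem:est}
Let $w=U_k^\top\Sigma_k^{1/2}\nabla f(\mu_k)$. There is $\nu\in\RR^b$ such that
\begin{equation}\label{eq:nu}
\tg_k=\frac1b\Sigma_k^{1/2}U_k(w+\nu),\qquad \norm{\nu}^2\le8c_1J_k^3\Delta.
\end{equation}
Furthermore,
\begin{align}
\norm{\EE_k\BG_k-H_*}&\le\gamma\sqrt{2F_k/\sigma}+\gamma\alpha\sqrt{d/\tau},\label{eq:bias}\\
\norm{G_{k,i}-\EE_kG_{k,i}}_{L^p}&\le L\zeta\tau^{-1}(d+2p)^2.\label{eq:noise}
\end{align}
\end{lemma}
\begin{proof}
Write the $i$th difference quotient in $\tg_k$ as $w_i+\nu_i$.
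Apply Eqn.~\eqref{eq:taylor} with $s=\pm\alpha v_{k,i}$.
The quadratic terms cancel, so $|\nu_i|\le\frac16\gamma\alpha^2\tau^{-3/2}\norm{u_{k,i}}^3$.
Since $\sum_i\norm{u_{k,i}}^6\le b\,\bar c_3^{\,3}J_k^3$, Eqn.~\eqref{eq:nu} follows.

Two Gaussian integrations by parts give $\EE[\varphi(u)(uu^\top-I)]=\EE\nabla^2\varphi(u)$ for any $C^2$ function $\varphi$ with bounded Hessian.
Taking $\varphi(u)=f(\mu_k\pm\alpha\Sigma_k^{1/2}u)-f(\mu_k)$, we obtain
\[
\EE_kG_{k,i}=\EE_k\nabla^2f(\mu_k+\alpha v_{k,i}).
\]
Eqn.~\eqref{eq:bias} now follows from the Lipschitz property, Eqn.~\eqref{eq:convex} and $\EE_k\norm{v_{k,i}}\le\sqrt{d/\tau}$.

The same identity gives $\norm{\EE_kG_{k,i}}\le L\sqrt d$.
By $L$-smoothness, $\norm{G_{k,i}}\le\frac{L\zeta}{2\tau}\norm{u_{k,i}}^2(\norm{u_{k,i}}^2+\sqrt d)$.
Put $m=d+2p\ge4\sqrt d$.
By Eqn.~\eqref{eq:mom} with $n=2p$, the left side of Eqn.~\eqref{eq:noise} is at most
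$\frac{L\zeta}\tau\big(\frac12m^2+\frac12m\sqrt d+\sqrt d\big)\le\frac{L\zeta}\tau m^2$.
\end{proof}

\section{Proofs of Section~\ref{sec:conv}}

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
We drop the index $k$ and write $g=\nabla f(\mu)$ and $x=\mu^*-\mu$.

\emph{Step 1: the bounds on $M$ and $a$.}
Suppose that the iteration is local, so that $k<T$ and $M=\mL$.
Since $\Pi$ is nonexpansive,
\[
\norm{P-H}\le\norm{P-P_*}+\norm{H_*-H}+\norm{\Pi(H)-H}\le\tau\varepsilon.
\]
As $P\succeq\tau I$, this gives $(1-\varepsilon)P\preceq H\preceq(1+\varepsilon)P$.
We always have $\frac\sigma\zeta P\preceq H\preceq\frac L\tau P$.
Using also Eqn.~\eqref{eq:convex} and the second term in Eqn.~\eqref{eq:cond}, we get
\begin{equation}\label{eq:local}
\xi P\preceq H\preceq MP,\qquad \gamma\norm{x}\le\frac{\xi\tau\sigma}{2L}.
\end{equation}
In particular $\frac\gamma6\norm{x}^3\le\frac\xi{12}\norm{x}_P^2$, and Eqn.~\eqref{eq:taylor} yields
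\[
-F\ge\dotprod{g,x}+\frac{5\xi}{12}\norm{x}_P^2\ge-\frac3{5\xi}\norm{g}_\Sigma^2.
\]
This is the second bound in Eqn.~\eqref{eq:a}.
Whether or not the iteration is local, we now know that $\sigma/\zeta\le M\le L/\tau$.
Hence $\Delta/M\le\Delta_{\alpha,2}$, and $\norm{g}_\Sigma^2\ge2\sigma F/\zeta$ gives the first bound in Eqn.~\eqref{eq:a}.

\emph{Step 2: a quadratic upper bound.}
Let $h=1/(4Mc_1)$.
By Eqn.~\eqref{eq:nu}, the step $s=\mu_{k+1}-\mu_k$ is the sum of $s_0=-h\Sigma^{1/2}Uw$ and $s_1=-h\Sigma^{1/2}U\nu$, and
\begin{equation}\label{eq:three}
h\norm{U}_2^2\le\frac{3J}{4M},\qquad \frac h2\norm{w}^2=\chi a,\qquad \frac h2\norm{\nu}^2\le J^3\frac\Delta M.
\end{equation}
We claim that
\begin{equation}\label{eq:quad}
f(\mu+s)-f(\mu)\le\dotprod{g,s}+\tfrac23MJ^2\norm{s}_P^2.
\end{equation}
If $M=L/\tau$, this follows from $L$-smoothness.
Otherwise the iteration is local and $M=1+\varepsilon$, so that
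\[
(M\tau)^2\ge C/K\ge2C_2^2/K\ge120\gamma^2\Delta_{\alpha,2}/\sigma.
\]
Also $\norm{\Sigma}_2\le M/\sigma$, because $\sigma I\preceq H\preceq MP$.
With $\norm{g}\le L\norm{x}$, Eqn.~\eqref{eq:local} and~\eqref{eq:three} give
\[
\gamma\norm{s_0}\le\frac{3J}{4\sigma}\gamma L\norm{x}\le\frac38M\tau J,\qquad
\gamma^2\norm{s_1}^2\le\frac{3J^4}{2\sigma}\gamma^2\Delta_{\alpha,2}\le\frac{(M\tau J^2)^2}{80}.
\]
So $\gamma\norm{s}\le M\tau J^2$ and $\frac\gamma6\norm{s}^3\le\frac16MJ^2\norm{s}_P^2$.
Since $\frac12s^\top Hs\le\frac12M\norm{s}_P^2$, Eqn.~\eqref{eq:taylor} proves the claim.

\emph{Step 3: completing the square.}
We have $\dotprod{g,s}=-h\dotprod{w,w+\nu}$ and $\norm{s}_P^2\le\frac{3Jh}{4M}\norm{w+\nu}^2$.
As $J^3=1+\psi$, Eqn.~\eqref{eq:quad} becomes
\begin{align*}
F_{k+1}-F_k&\le-h\dotprod{w,w+\nu}+\frac h2(1+\psi)\norm{w+\nu}^2
=\frac h2\Big(\norm{\nu}^2-\norm{w}^2+\psi\norm{w+\nu}^2\Big)\\
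&\le-(1-2\psi)\frac h2\norm{w}^2+(1+2\psi)\frac h2\norm{\nu}^2.
\end{align*}
Inserting Eqn.~\eqref{eq:three} gives Eqn.~\eqref{eq:descent}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}

\begin{proof}
Sum Eqn.~\eqref{eq:descent} over $k<T$ and use $F_T\ge0$. This gives
\begin{equation}\label{eq:tele}
\sum_{k<T}\chi_ka_k\le B+R,\qquad\text{where}\quad
R=\sum_{k<T}\Big(2\psi_k\chi_ka_k+(3\psi_k+2\psi_k^2)\Delta_{\alpha,2}\Big).
\end{equation}
Let $A=\sum_{k<T}a_k$.
Both $a_k$ and $\{k<T\}$ are determined by the past.
On $\{k<T\}$, $a_k$ is at most a constant times $F_k$, so Eqn.~\eqref{eq:descent} and induction show that $\EE A<\infty$.

We have $\EE_k\chi_k=b$ and $\EE_k\chi_k^2\le3b^2$.
By Lemma~\ref{lem:gauss} and the Cauchy--Schwarz inequality, $\EE_k[2\psi_k\chi_k]\le\delta b/3$ and $\EE_k[3\psi_k+2\psi_k^2]\le\delta/3$.
Therefore
\[
b\,\EE A\le B+\EE R,\qquad \EE R\le\tfrac\delta3\,(b\,\EE A+B),
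\]
which imply $b\,\EE A\le2B$ and $\EE R\le\delta B$.

Now put $y=\frac35c_2\le\frac35b$ and $R'=R+y\sum_{k<T}a_k\mathbf 1\{\chi_k<y\}$.
Lemma~\ref{lem:gauss} gives $\EE R'\le\delta B+\delta y\,\EE A\le\frac{11}5\delta B$.
By Markov's inequality, $R'\le66B$ with probability at least $1-\delta/30$.
On this event, Eqn.~\eqref{eq:a} and~\eqref{eq:tele} give
\[
\tfrac{12}5\rho\sum_{k<T}F_k\le yA\le B+R'\le67B.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cov}}

\begin{proof}
Let $N_k=\BG_k-\EE_k\BG_k$.
We compare $P_k$ and $P_*$ with a sequence $Q_k$, started at $Q_1=P_*$, that has the same noise as $P_k$ and no bias:
\begin{align*}
P_{k+1}&=\Pi\big(\tfrac{k-1}kP_k+\tfrac1k(\EE_k\BG_k+N_k)\big),\\
Q_{k+1}&=\Pi\big(\tfrac{k-1}kQ_k+\tfrac1k(H_*+N_k)\big),\\
P_*&=\Pi\big(\tfrac{k-1}kP_*+\tfrac1kH_*\big).
\end{align*}
The last line holds because every point between $H_*$ and its projection has the same projection.
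Put $Z_k=(k-1)(Q_k-P_*)$. Since $\Pi$ is nonexpansive,
\begin{align}
k\norm{P_{k+1}-Q_{k+1}}&\le(k-1)\norm{P_k-Q_k}+\norm{\EE_k\BG_k-H_*},\label{eq:rec1}\\
\norm{Z_{k+1}}&\le\norm{Z_k+N_k}.\label{eq:rec2}
\end{align}
Given the past, $Z_k$ is fixed and $N_k$ is a sum of $b$ independent centered terms $(G_{k,i}-\EE_kG_{k,i})/b$.
Add these terms to $Z_k$ one at a time and apply Lemma~\ref{lem:rio}.
By Eqn.~\eqref{eq:rec2} and~\eqref{eq:noise},
\[
\norm{Z_{k+1}}_{L^p}^2\le\norm{Z_k}_{L^p}^2+(C_1/e)^2,\qquad\text{so}\qquad \norm{Z_k}_{L^p}\le C_1\sqrt{k-1}/e.
\]
By Markov's inequality, $\norm{Z_k}\le C_1\sqrt{k-1}$ for all $k\le K$, except with probability at most $Ke^{-p}\le\delta/100$.

Suppose that this event and the event of Lemma~\ref{lem:sum} both occur, and that $T\le K$.
Summing Eqn.~\eqref{eq:rec1}, and then using Eqn.~\eqref{eq:bias} and the Cauchy--Schwarz inequality, we find
\[
(T-1)\norm{P_T-P_*}\le\norm{Z_T}+\sum_{k<T}\Big(\gamma\sqrt{2F_k/\sigma}+\gamma\alpha\sqrt{d/\tau}\Big)\le(C_1+C_2+C_3)\sqrt{T-1}.
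\]
Since $T\ge2$, it follows that $\norm{P_T-P_*}^2\le\frac{C}{2(T-1)}\le\frac CT$.
This contradicts the definition of $T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Fix $k\le K$.
By Lemmas~\ref{lem:cov} and~\ref{lem:gauss}, we have $T=K+1$, $\psi_k=0$ and $\chi_k\ge\frac35c_2$, except with probability at most
$(\frac1{30}+\frac1{100}+\frac1{200}+0.95)\,\delta<\delta$.
The equality $T=K+1$ is part 3.
On the same event, Eqn.~\eqref{eq:descent} gives
\[
F_{k+1}\le F_k-\tfrac35c_2a_k+\Delta/M_k.
\]
The last term equals $\Delta_{\alpha,1}$ if the iteration is not local, and is at most $\Delta_{\alpha,2}$ if it is.
Parts 1 and 2 now follow from Eqn.~\eqref{eq:a}.
\end{proof}

The proof also shows that part 1 holds with conditional probability at least $1-\delta$ given any past, and part 2 given any past with $k<T$.

\section{The Printed Constants}
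\label{app:const}

We mark the constants of \citet{Ye23} with a circle.
With $c_3=2d+3\ell$ and $A_K=8\log\frac1{b\delta}+16\log(K+1)+d$, they are
\begin{gather*}
\Delta_{\alpha,1}^\circ=\frac{b\gamma c_3^3\alpha^4}{288c_1L\zeta\tau^3}\Big(1+\frac{c_1c_3}{2\tau\zeta}\Big),\qquad
\Delta_{\alpha,2}^\circ=\frac{b^{3/2}\zeta^3\gamma^4c_3^6\alpha^6}{2^83^4\sigma^3c_1^3\tau^6}+\frac{b\zeta\gamma^2c_3^4\alpha^4}{288\sigma\tau^3c_1^2}+\frac{b\gamma c_3^3\alpha^4}{288\tau^3c_1},\\
C^\circ=\max\Big\{\tfrac94(C_1^\circ+C_2^\circ+C_3^\circ)^2+3C_4^\circ,\ 2C_4^\circ+L^2/b,\ \norm{P_1-P_*}^2\Big\},\\
C_1^\circ=\frac{L\zeta A_K(A_K+d)}{\tau}\sqrt{\frac2b\log\frac{K^2}\delta},\qquad
C_2^\circ=\gamma\sqrt{\frac{2}{\rho\sigma}\Big(F_1+(K-1)\max_j\Delta_{\alpha,j}^\circ\Big)},\\
C_3^\circ=\frac{c_3^{3/2}(c_3+1)\zeta\alpha\sqrt{K-1}}{4\tau^{3/2}\sqrt d},\qquad
C_4^\circ=\frac{2L^2\zeta^2c_3^2(c_3+\sqrt d)^2}{b\tau^2}+\frac{d\zeta^2}{2b}.
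\end{gather*}

\paragraph{An example.}
Let $d=1$ and $f(x)=\alpha^2\phi(x/\alpha)$, where $\phi(x)=\frac32x^2+x-\sin x+1-\cos x$.
Then $\mu^*=0$ and $\phi''=3+\sin+\cos$, so we may take $\sigma=1$, $L=5$ and $\gamma=\sqrt2/\alpha$.
Let $\tau=1$, $\delta=1/2$, $K=2$ and $P_1=H_*=4$.
If $\mu_1=0$, then $\tg_1=\frac\alpha b\sum_i(v_{1,i}-\sin v_{1,i})v_{1,i}$, which is positive almost surely.

For part 1, take $\alpha=1$, $b=3$ and $\eta_{1,1}=b\tau/(4Lc_1)$.
By continuity there is a small $\mu_1\ne0$ with $\PP(F_2>2F_1)>1/2$, and neither $F_1$ nor $F_2$ depends on $\zeta$.
For large $\zeta$, the bound $C^\circ\ge\zeta^2/b$ forces $\xi_1=1/\zeta$, so Condition~\eqref{eq:cond} fails.
But $\Delta_{\alpha,1}^\circ\to0$ as $\zeta\to\infty$.
Thus part 1 is false with the printed constants.

For parts 2 and 3, take $\zeta=5$, $\mu_1=0$ and $\alpha=b^{-2}$, and let $b\to\infty$.
The first iteration is local, and $\eta_{1,1}\ge b/(20c_1)\to1/20$.
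By the law of large numbers, $F_2/\alpha^2$ exceeds a fixed positive number with probability tending to one.
Both $\Delta_{\alpha,j}^\circ$ are $\cO(\alpha^2/b)$, so part 2 is false with the printed constants.
Moreover $C^\circ\to0$, while $P_2$ tends in probability to $\EE\phi''(v_{1,1})=3+e^{-1/8}\ne4$.
So part 3 is false with them as well.

\paragraph{Comparison.}
We correct four slips in the derivation of the printed values.
\begin{enumerate}
\item The bound on $\norm{\nu}^2$ has $\gamma$ in place of $\gamma^2$.
\item In the term $\eta_{1,k}\norm{\nu}^2/(2b)$, the step size is inserted with $1/\zeta$ in place of $\tau$ in the first stage, and without the factor $1/\mL_k\le\zeta/\sigma$ in the second.
\item The factor $\gamma$ in the bias of $\BG_k$ is missing from $C_3^\circ$.
\item The union bound over a batch requires $\log(b/\delta)$ in $A_K$, in place of $\log\frac1{b\delta}$.
\end{enumerate}
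After these corrections, the first summand of $\Delta_{\alpha,1}^\circ$ and the last summand of $\Delta_{\alpha,2}^\circ$ are exactly our $\Delta_{\alpha,1}$ and $\Delta_{\alpha,2}$ with $c_3$ in place of $\bar c_3$.
We do not need the other summands.
We have $\bar c_3\le2d+12\ell+28\le15c_3$, and $\bar c_3/c_3\to1/2$ as $d\to\infty$ with $\delta$ fixed.
For $K\ge2$ we also have $d+2p\le A_K$ and $p\le5\log(K^2/\delta)$.
Hence $C_1\le5C_1^\circ$ and $C_3\le C_3^\circ$, and $C_2$ is at most a numerical multiple of $C_2^\circ$.
The smallest $C$ allowed by Eqn.~\eqref{eq:C} is therefore at most a numerical multiple of the corrected $C^\circ$.

\end{document}
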